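# GENERIC SMOOTHNESS OF LIPSCHITZIAN FUNCTIONS IN NONSEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lebourg proved that four generic first order properties of a locally Lipschitzian function are equivalent in separable spaces, and asked what remains true without separability. It is shown that, in an Asplund generated Banach space, three of them (convexity of the tangent cone, Gâteaux-differentiability, and single-valuedness of the generalized gradient) are equivalent if and only if the weak\* null trees of the dual satisfy a uniformity condition. This condition holds in all separable Banach spaces and, in ZFC, in some nonseparable Asplund space. The equivalence of all four properties characterizes separability among Banach spaces.

Every nonseparable weakly compactly generated space carries an everywhere Gâteaux-differentiable Lipschitzian function whose generalized gradient is nowhere a singleton.

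**Introduction.** Let $f$ be a locally Lipschitzian real function on an open subset of a Banach space $E$. This paper concerns the following four properties:

(a) for each $h\in E$, $f$ has generically a one-sided derivative in the direction $h$;

(b) the outer tangent cone to the epigraph of $f$ is generically convex;

(c) $f$ is generically Gâteaux-differentiable;

(d) $f$ is generically *smooth*, that is, its generalized gradient is generically a singleton.

G. Lebourg [12, Theorem (3.8)] proved that they are equivalent when $E$ is separable. He posed the problem of a nonseparable extension, and asked in particular whether (c) always implies (d) [12, after Definition (2.9) and at the start of §3]. His theorem also covers separable Baire topological vector spaces; only Banach spaces are considered here.

Later work has gone in several directions. Giles and Sciffer [9] showed that in a separable space the points of Gâteaux-differentiability at which $f$ is not smooth form a meagre set. Fabián and Preiss [8] obtained generic intermediate differentiability in subspaces of Asplund generated spaces. De Barra, Fitzpatrick and Giles [2] drew generic conclusions from Preiss's differentiability theorem [17], and Zajíček [19], [20] proved generic Fréchet-differentiability in Asplund spaces under additional assumptions on $f$. On the negative side, nowhere differentiable convex functions, such as the norm of $\ell_1(\omega_1)$, satisfy (b) but not (c). No such convex function exists on an Asplund generated space.

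We determine exactly when each implication between (a)–(d) holds in an *Asplund generated* space, that is, a space containing a dense continuous linear image of an Asplund space. This class includes all separable, all weakly compactly generated and all Asplund spaces. The result is Theorem (5.1). The implications (d) ⇒ (c) ⇒ (b) ⇒ (a) hold in every Banach space. In an Asplund generated space, each of (b) ⇒ (c), (b) ⇒ (d) and (c) ⇒ (d) is equivalent to a condition on the dual which we call the *uniform branch property*. This condition is strictly weaker than separability, so that Lebourg's equivalence of (b), (c) and (d) does extend to some nonseparable spaces. On the other hand, (a) implies none of the other three properties in any nonseparable Banach space.

The first section introduces the uniform branch property. Its sufficiency is proved in §2 and its necessity in §3. A nonseparable space which has it is constructed in §4, and the results are assembled in §5. The last section answers Lebourg's question on (c) and (d) negatively in a strong form, which applies to every nonseparable Hilbert space: a Lipschitzian function may be Gâteaux-differentiable at every point and smooth at none.

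**1. Dini derivatives and null trees.** Throughout, $E\ne\{0\}$ is a real Banach space and $f$ is a locally Lipschitzian function on an open set $\Omega\subset E$. Balls are open, and "generically" means outside a meagre set. In the notation of [12],

$$f_t(x)(h)=\frac{f(x+th)-f(x)}{t},\qquad \sigma_f(x)(h)=\limsup_{y\to x,\ t\downarrow0}f_t(y)(h),$$

and $\overline{df}(x)(h)$, $\underline{df}(x)(h)$ are the upper and lower limits of $f_t(x)(h)$ as $t\downarrow 0$.

We use the following standard facts [4], [12]. The sublinear function $\sigma_f(x)$ is the support function of the generalized gradient $\partial f(x)$. The mapping $\partial f$ has closed graph, and $\partial f(x)$ contains the Gâteaux-derivative $f'(x)$ when this exists. Moreover $\sigma_{-f}(x)(h)=\sigma_f(x)(-h)$, whence

$$-\sigma_f(x)(-h)\le\underline{df}(x)(h)\le\overline{df}(x)(h)\le\sigma_f(x)(h).\tag{1}$$

The function $f$ is smooth at $x$ exactly when $\sigma_f(x)(h)+\sigma_f(x)(-h)=0$ for all $h$. The cone in (b) is the epigraph of $\underline{df}(x)$ [12, Proposition (3.2)], so (b) says that $\underline{df}(x)$ is generically a convex function. We also use the Banach category theorem [15]: a set which is meagre in each member of a family of open sets with dense union is meagre.

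The first lemma is [12, Lemma (3.6)]. We include a proof to show that it needs no separability.

LEMMA (1.1) *For each $h\in E$ we have generically $\overline{df}(x)(h)=\sigma_f(x)(h)$ and $\underline{df}(x)(h)=-\sigma_f(x)(-h)$.*

PROOF. For rational $q$ and $n\ge1$, let $F_{q,n}$ be the set of $x\in\Omega$ such that $f_t(x)(h)\le q$ whenever $0<t<1/n$ and $x+th\in\Omega$. It is closed in $\Omega$, and $\sigma_f(x)(h)\le q$ on its interior. A point where $\overline{df}(x)(h)<\sigma_f(x)(h)$ therefore lies on the boundary of some $F_{q,n}$. This proves the first equality, and the second is the first applied to $-f$. □

PROPOSITION (1.2) *In every Banach space,* (d) ⇒ (c) ⇒ (b) ⇒ (a).

PROOF. The first implication follows from (1), and the second is clear. Under (b), for fixed $h$ we have generically

$$0\le\underline{df}(x)(h)+\underline{df}(x)(-h)=-\sigma_f(x)(-h)-\sigma_f(x)(h).$$

All four terms of (1) then coincide. □

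Residual sets will be transferred by means of the next lemma. Its proof is the classical argument for the Banach–Mazur game [15].

LEMMA (1.3) *Let $\pi$ be a continuous mapping with dense range from a completely metrizable space $X$ into a metric space $Y$. Suppose that $U^*=\operatorname{int}\overline{\pi(U)}$ is nonempty for every nonempty open $U\subset X$. Then $\pi$ maps residual sets onto residual sets.*

PROOF. Fix a complete metric on $X$ and dense open sets $O_n\subset X$. Let $U$ be open and let $W\subset U^*$ be nonempty and open. Choose a nonempty open $W'$ with closure in $W$; it meets $\pi(U)$. There is then a nonempty open $V$ of diameter less than $1/n$ with $\overline V\subset U\cap O_n\cap\pi^{-1}(W')$, and we have $\emptyset\neq V^*\subset W$.

By Zorn's lemma, there is thus a family of nonempty open sets $V$ of diameter less than $1/n$, with closures in $U\cap O_n$, such that the sets $V^*$ are disjoint and have dense union in $U^*$. Start from $\mathcal V_0=\{X\}$ and obtain $\mathcal V_n$ by doing this in each member of $\mathcal V_{n-1}$.

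A generic $y\in Y$ belongs, for every $n$, to $V_n^*$ for exactly one $V_n\in\mathcal V_n$. The sets $V_n$ decrease to a point $x\in\bigcap O_n$. Since $y\in\overline{\pi(V_n)}$ for all $n$, continuity gives $y=\pi(x)$. □

Let $I$ be a discrete set whose cardinality is the density character $\operatorname{dens}E$. For finite sequences $s,\tau\in I^{<\omega}$, we write $\tau\succ s$ if $\tau$ properly extends $s$, and $si$ for $s$ followed by $i\in I$. The elements $b$ of the completely metrizable space $I^\omega$ are called *branches*. The sequence of the first $n$ terms of $b$ is $b|n$, and $[s]$ is the set of branches which extend $s$.

DEFINITION (1.4) A *null tree* is a family $(u_s)_{s\in I^{<\omega}}$ in $E^*$, with $\|u_s\|\le1$, such that $u_{b|n}\to0$ weak\* for every branch $b$. We associate with it the seminorms

$$q_s(h)=\sup_{\tau\succ s}|u_\tau(h)|,\qquad q_b(h)=\lim_n q_{b|n}(h).$$

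The branch $b$ is *uniform* if $q_b=0$. The space $E$ has the *uniform branch property* if, for every null tree, the uniform branches form a residual subset of $I^\omega$.

PROPOSITION (1.5) *For a null tree and a fixed $h\in E$, we have $q_b(h)=0$ for generic $b$. In particular, separable spaces have the uniform branch property.*

PROOF. Given $\varepsilon>0$, the closed sets $\{b:|u_{b|n}(h)|\le\varepsilon\text{ for all }n\ge m\}$, $m\geq 1$, cover $I^\omega$. The union of their interiors is therefore dense, and $q_b(h)\le\varepsilon$ on it. If $E$ is separable, apply the first assertion to a dense sequence and use $q_b\le\|\cdot\|$. □

A *Josefson–Nissenzweig family* is an infinite family $(e_\alpha)_{\alpha\in\Gamma}$ of norm one functionals such that $(e_\alpha(x))_\alpha\in c_0(\Gamma)$ for all $x\in E$.

PROPOSITION (1.6) *A space with an uncountable Josefson–Nissenzweig family fails the uniform branch property.*

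PROOF. All but countably many $e_\alpha$ vanish on a given separable subspace, so $E$ is nonseparable. We may thus assume that there is a surjection $\gamma:I\to\Gamma=\omega_1$. For $s=(i_1,\dots,i_n)$, let $u_s=e_{\gamma(i_n)}$ if $\gamma(i_n)$ differs from all earlier $\gamma(i_k)$. Let $u_s=0$ in all other cases. This is a null tree. For any branch $b$ there is an $\alpha$ outside the range of $\gamma\circ b$, and then $q_b\ge|e_\alpha|$. □

**2. Generic smoothness in Asplund generated spaces.** The object of this section is the following extension of the implication (b) ⇒ (d).

THEOREM (2.1) *Let $E$ be Asplund generated and have the uniform branch property. Every locally Lipschitzian function on an open subset of $E$ which satisfies* (b) *is generically smooth.*

Fix an Asplund space $Z$ and a bounded operator $T:Z\to E$ with dense range, and let $S$ be the image of the unit ball of $Z$. Call $y\in\Omega$ an *$S$-point* if $f$ is Gâteaux-differentiable at $y$ and $f_t(y)\to f'(y)$ uniformly on $S$. Working along such a set $S$ is a standard device; compare [8].

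We need Preiss's mean value theorem [17]: *if $F$ is Lipschitzian on a ball $B$ of an Asplund space, then its points of Fréchet-differentiability are dense in $B$, and for $z_0,z_1\in B$ the difference $F(z_1)-F(z_0)$ is at most the supremum of $F'(z)(z_1-z_0)$ over these points $z$.*

LEMMA (2.2) *Let $f$ be Lipschitzian on a ball $U$. The $S$-points are dense in $U$, and*

$$\sigma_f(x)(h)\le\sup\{f'(y)(h):y\in U\text{ is an }S\text{-point}\}\qquad(x\in U,\ h\in E).$$

PROOF. Fix $x\in U$. Choose a ball $B$ about $0$ in $Z$ such that $x'+T(B)\subset U$ for all $x'$ near $x$. For such an $x'$, put $F(z)=f(x'+Tz)$ on $B$.

Suppose that $F$ is Fréchet-differentiable at $z$, and let $y=x'+Tz$. The quotients $f_t(y)$ converge on $T(Z)$ to a linear function, uniformly on $S$. They have a common Lipschitz constant and $T(Z)$ is dense, so $y$ is an $S$-point and $F'(z)=f'(y)\circ T$. As $B$ can be arbitrarily small, the $S$-points are dense.

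For $h\in T(Z)$ and small $t$, Preiss's theorem bounds $f_t(x')(h)$ by the stated supremum. This proves the inequality on $T(Z)$, and both sides are continuous in $h$. □

PROOF OF THEOREM (2.1). By the Banach category theorem it suffices to work in a ball $U_\emptyset$ on which $f$ has a Lipschitz constant $M>0$. Choose dense open sets $O_n\subset U_\emptyset$ such that $\underline{df}(x)$ is convex for $x\in\bigcap O_n$. Put $v_\emptyset=0$.

We construct balls $U_s$, functionals $v_s$ of norm at most $M$, and numbers $t_s>0$ such that, for each $s$ of length $n-1$:

(i) $\overline{U_{si}}\subset U_s\cap O_n$, and both $t_{si}$ and the radius of $U_{si}$ are less than $1/n$;

(ii) each nonempty open subset of $U_s$ contains some $U_{si}$;

(iii) $|f_{t_{si}}(x)(h)-v_{si}(h)|<1/n$ for $x\in U_{si}$ and $h\in S$;

(iv) $\sigma_f(x)(h)\le\sup_i v_{si}(h)$ for $x\in U_s$ and $h\in E$.

Suppose that $U_s$ is given. For each $h$ in a dense subset of $E$ of cardinality $|I|$, select countably many $S$-points of $U_s$ which give the supremum in Lemma (2.2), and pair each of them with the open set $U_s$. Also pair each member of a base of $U_s$, consisting of at most $|I|$ nonempty open sets, with an $S$-point belonging to it. List all these pairs, with repetitions if necessary, as $(y_i,W_i)_{i\in I}$, and put $v_{si}=f'(y_i)$. This gives (iv).

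For sufficiently small $t_{si}<1/n$, the estimate in (iii) holds at $y_i$ with $1/(2n)$ in place of $1/n$. Since $f$ is Lipschitzian, it holds as stated on a neighbourhood of $y_i$. Choose for $U_{si}$ a small ball whose closure lies in this neighbourhood and in $W_i\cap O_n$. Then (i)–(iii) hold.

Let $\pi(b)$ be the unique point of $\bigcap_nU_{b|n}$. The mapping $\pi:I^\omega\to U_\emptyset$ is continuous, and $\pi([s])$ is dense in $U_s$ by (ii). Thus Lemma (1.3) applies to it.

Let $b$ be any branch and $x=\pi(b)$. By (i), $\underline{df}(x)$ is convex. Since $S$ is symmetric, (iii) gives for $h\in S$

$$0\le\underline{df}(x)(h)+\underline{df}(x)(-h)\le\liminf_n v_{b|n}(h)-\limsup_n v_{b|n}(h).$$

The bounded sequence $(v_{b|n})$ therefore converges on $S$, and hence weak\*. Consequently

$$u_\emptyset=0,\qquad u_{si}=\frac{v_{si}-v_s}{2M}$$

defines a null tree. By (iv), for every $s=b|n$ and $h\in E$,

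$$\sigma_f(x)(h)+\sigma_f(x)(-h)\le\sup_iv_{si}(h)-\inf_iv_{si}(h)\le4Mq_s(h).$$

So $f$ is smooth at $\pi(b)$ whenever $b$ is uniform. The uniform branches are residual, and Lemma (1.3) completes the proof. □

**3. Lipschitzian functions built on trees of balls.** We now prove two converse statements.

THEOREM (3.1) *On every nonseparable Banach space there is a Lipschitzian function which satisfies* (a) *and whose outer tangent cone is generically nonconvex.*

THEOREM (3.2) *If a Banach space fails the uniform branch property, it carries a Lipschitzian function satisfying* (c) *but not* (d), *and one satisfying* (b) *but not* (c).

By Proposition (1.5), $E$ is nonseparable in both theorems. All three functions come from a single construction.

We define disjoint families $\mathcal B_n$ of balls $B=B(c_B,r_B)$, said to be of *level* $n$. Let $\mathcal B_1$ be a maximal disjoint family of balls of radius at most $1$. Suppose that $B\in\mathcal B_n$ has been defined and has been assigned a seminorm $p_B\le\|\cdot\|$; the rule of assignment will be specified later. Put $t_B=2^{-n-2}r_B$. Choose a dense open set $O_B\subset\mathbb R$ of measure less than $2^{-n}t_B$, and let $\theta_B(a)$ be the measure of $[0,a]\setminus O_B$. Then $\theta_B$ is nondecreasing and $1$-Lipschitzian on $[0,\infty)$, and $a-2^{-n}t_B\le\theta_B(a)\le a$. Set

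$$d_B(x)=\min\{p_B(x-c_B),\ 2^{-n}\operatorname{dist}(x,E\setminus B)\},\qquad f_B=\theta_B\circ d_B .$$

On any ball, $d_B$ either is constant or takes a value in $O_B$. Hence $f_B$ is locally constant on a dense open set.

Call $B(c,r)$ *admissible* for $B$ if $r\le2^{-n}t_B$ and if $B(c,2^{n+1}r)$ is a subset of $B$ on which $f_B$ is constant. Every nonempty open subset of $B$ contains an admissible ball. Also, $B$ contains $|I|$ disjoint nonempty open sets, because a maximal $\frac12$-separated subset of the unit sphere has dense span by Riesz's lemma. We can therefore choose a maximal disjoint family of admissible balls with at least $|I|$ members. These are the *children* of $B$, and their union is dense in $B$. Let $\mathcal B_{n+1}$ consist of the children of all members of $\mathcal B_n$. Finally put

$$f=\sum_n\sum_{B\in\mathcal B_n}f_B,\qquad G=\bigcap_n\bigcup\mathcal B_n .$$

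The sum converges, since level $n$ contributes at most $2^{-n}$. The set $G$ is a dense $G_\delta$. For $x\in G$, let $B_n(x)$ be the ball of level $n$ containing $x$; these balls shrink to $x$. The *core* of $B\in\mathcal B_n$ is the ball $B(c_B,2^{-n}t_B)$.

LEMMA (3.3) *The function $f$ is Lipschitzian. For $x\in G$ and $h\in E$,*

$$\limsup_{t\downarrow0}|f_t(x)(h)|\le\limsup_np_{B_n(x)}(h)\qquad\text{and}\qquad\underline{df}(x)(h)\le0 .$$

PROOF. Let $x\ne y$ be arbitrary, and let $n$ be the last level at which they lie in a common ball $B$. If there is no such level, take $n=0$, $f_B=0$ and $p_B=0$. The terms of level less than $n$ have equal values at $x$ and $y$. A ball of level $k>n$ which contains one of the two points misses the other, so its contribution at that point lies in $[0,2^{-k}\|y-x\|]$. Hence

$$|f(y)-f(x)-(f_B(y)-f_B(x))|\le2^{-n}\|y-x\|.\tag{2}$$

Since $|f_B(y)-f_B(x)|\le p_B(y-x)+2^{-n}\|y-x\|$, the function $f$ is Lipschitzian.

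If $x\in G$, $h\neq 0$ and $y=x+th$, then $n\to\infty$ as $t\downarrow0$. This gives the first inequality. For the second, choose $t$ so that $y$ is on the boundary of $B_{n+1}(x)$. Then $B=B_n(x)$ and $f_B(y)=f_B(x)$ by admissibility, so $|f_t(x)(h)|\le2^{-n}\|h\|$. □

LEMMA (3.4) *If $x$ is in the core of $B\in\mathcal B_n$ and $\|h\|\le1$, then*

$$f_{t_B}(x)(h)\ge p_B(h)-2^{2-n}.$$

*If $\mathcal P\subset\bigcup_n\mathcal B_n$ and each ball of the construction contains a member of $\mathcal P$, then a generic point lies in the cores of infinitely many members of $\mathcal P$.*

PROOF. Write $t=t_B$ and $y=x+th$. We have $\|y-c_B\|\le2t\le r_B/4$, so $2^{-n}\operatorname{dist}(y,E\setminus B)\ge3t$ and $d_B(y)=p_B(y-c_B)$. It follows that

$$f_B(y)\ge tp_B(h)-2\cdot2^{-n}t,\qquad f_B(x)\le2^{-n}t .$$

The terms of lower level agree at $x$ and $y$. Those of higher level are nonnegative at $y$ and have sum at most $2^{-n}t$ at $x$, by the bound on the radii of children. This proves the estimate.

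Each nonempty open set contains balls of arbitrarily high level. So, for every $N$, the cores of the members of $\mathcal P$ of level at least $N$ have dense union. □

PROOF OF THEOREM (3.1). Let $D$ be a dense subset of $E$ of cardinality $|I|$. We take $p_B=\operatorname{dist}(\cdot,F_B)$, where $F_B$ is a finite dimensional subspace defined as follows. At level $1$, $F_B=\{0\}$. Given $B$, choose a surjection $B'\mapsto h_{B'}$ from its children onto $D$, and put $F_{B'}=F_B+\mathbb Rh_{B'}$. For $x\in G$, the seminorms $p_{B_n(x)}$ decrease to $\operatorname{dist}(\cdot,Y_x)$, where $Y_x=\overline{\bigcup_nF_{B_n(x)}}$ is separable.

For fixed $h$ and $\varepsilon>0$, the balls with $p_B(h)<\varepsilon$ have dense union. Thus generically $h\in Y_x$, and then $f_t(x)(h)\to0$ by Lemma (3.3). So $-f$ satisfies (a).

On the other hand, Lemmas (3.3) and (3.4), with $\mathcal P$ the family of all the balls, show that generically $\overline{df}(x)=\operatorname{dist}(\cdot,Y_x)$ on the whole of $E$. Then $\underline{d(-f)}(x)=-\operatorname{dist}(\cdot,Y_x)$, which is not convex because $Y_x\ne E$. □

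PROOF OF THEOREM (3.2). Fix a null tree $(u_s)$ whose uniform branches are not residual. In both examples each ball receives a label $s(B)\in I^{<\omega}$. The labels of level $1$ are empty, and the label of a child properly extends that of its parent. The labels of the balls $B_n(x)$ thus determine a branch $\pi(x)$, and $\pi:G\to I^\omega$ is continuous.

Call $B$ *free* if every extension of $s(B)$ labels some ball inside $B$. In that case $\pi(B\cap G)$ is dense in $[s(B)]$. In both examples the balls of level $1$ will be free and every ball will contain a free ball. Lemma (1.3) then shows that

$$\{x\in G:q_{\pi(x)}=0\}\ \text{ is not residual in }E.\tag{3}$$

*First example.* Let $p_B=|u_{s(B)}|$, and give the children of $B$ the labels $s(B)i$, using every $i\in I$. All balls are free. As the tree is null, Lemma (3.3) shows that $f$ has Gâteaux-derivative $0$ at every $x\in G$. So (c) holds.

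Each $\tau\succ s(B_n(x))$ labels a ball $B\subset B_n(x)$, and Lemma (3.4) gives $f_{t_B}(c_B)(h)\ge|u_\tau(h)|-2^{2-n}$ for $\|h\|\le1$. Letting $n\to\infty$, we obtain $\sigma_f(x)\ge q_{\pi(x)}$. If $f$ is smooth at $x\in G$, then $\sigma_f(x)=0$, whence $q_{\pi(x)}=0$. By (3), (d) fails.

*Second example.* The balls are now of two kinds: *flat*, with $p_B=0$, and *peaked*, with $p_B=q_{s(B)}$. Those of level $1$ are flat. The children of a flat ball $B$ receive the labels $s(B)i$, each label going to at least one flat child and at least one peaked child. A child $B(c',r')$ of a peaked ball $B$ is flat, and receives a label $\tau\succ s(B)$ such that

$$|u_\tau(c'-c_B)|\ge p_B(c'-c_B)-r'.\tag{4}$$

Flat balls are free, and every ball contains balls of both kinds.

Let $x\in G$ and $B=B_n(x)$, and let $\tau$ be the label of $B_{n+1}(x)=B(c',r')$. We claim that for all $y\in E$

$$f_B(y)-f_B(x)\ge-|u_\tau(y-x)|-3\cdot2^{-n}\|y-x\|.\tag{5}$$

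The left side is zero if $B$ is flat. By admissibility, it is also zero if $\|y-x\|<2^nr'$. In the remaining case $r'\le2^{-n}\|y-x\|$, and (4) gives $|u_\tau(x-c_B)|\ge p_B(x-c_B)-3r'$. Hence

$$p_B(y-c_B)\ge|u_\tau(y-c_B)|\ge p_B(x-c_B)-|u_\tau(y-x)|-3\cdot2^{-n}\|y-x\|.$$

The other term in the definition of $d_B$ changes by at most $2^{-n}\|y-x\|$. Since $\theta_B$ is nondecreasing and $1$-Lipschitzian, (5) follows.

The functionals $u_\tau$ in (5) lie along the branch $\pi(x)$, so they tend weak\* to zero as $n\to\infty$. By (2) and (5), $\underline{df}(x)\ge0$. Together with Lemma (3.3), this gives $\underline{df}(x)=0$ on $G$, so (b) holds.

Lemma (3.4), applied to the peaked balls, shows that generically $\overline{df}(x)\ge q_{\pi(x)}$. If (c) held, we would have $q_{\pi(x)}=0$ generically, contrary to (3). □

**4. A nonseparable space with the uniform branch property.** By Proposition (1.6), such a space can have no uncountable Josefson–Nissenzweig family. A nonseparable space $C(K)$ without such families was constructed in ZFC by Dow, Junnila and Pelant [7, Example 2.16]; see also [3]. To deal with all null trees we refine the topology of a subset of the Cantor set by transfinite recursion, following the method of van Douwen [6]. No additional set-theoretic axiom is used.

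THEOREM (4.1) *There is a scattered locally compact space $L$ such that $C_0(L)$ is an Asplund space of density $\mathfrak c=2^{\aleph_0}$ with the uniform branch property.*

Let $\Delta$ be the Cantor set. We regard the elements of $\ell_1(\Delta)$ as measures. A *pattern* is a family $(J_\nu,\mu_\nu)$, indexed by the finite dyadic sequences $\nu$, such that for some $\varepsilon>0$ and all $\nu$:

(i) $J_\nu$ is a clopen subset of $\Delta$ of diameter at most $2^{-|\nu|}$, and $J_{\nu0}$, $J_{\nu1}$ are disjoint subsets of $J_\nu$;

(ii) $\mu_\nu\in\ell_1(\Delta)$, $\|\mu_\nu\|\le1$ and $|\mu_\nu|(J_\nu)>\varepsilon$.

The pattern is *carried* by a set if that set contains all atoms of all the $\mu_\nu$.

LEMMA (4.2) *There is a set $L\subset\Delta$ of cardinality $\mathfrak c$, with a scattered topology finer than that induced by $\Delta$, which has the following properties. Each point has a countable compact open neighbourhood. For each pattern carried by $L$, there are $\beta\in\{0,1\}^\omega$ and a compact open $W\subset L$ such that $\mu_{\beta|n}(W)$ does not tend to $0$.*

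PROOF. There are $\mathfrak c$ patterns. List them in a sequence of length $\mathfrak c$ in which each occurs cofinally often. We choose distinct points $r_\xi\in\Delta$, $\xi<\mathfrak c$, and topologies on the sets $L_\xi=\{r_\eta:\eta<\xi\}$. These topologies will be finer than that of $\Delta$, each point will have a countable compact open neighbourhood, and $L_\eta$ will be an open subspace of $L_\xi$ for $\eta<\xi$. At limit stages we take the topology generated by the earlier ones.

If the $\xi$th pattern is not carried by $L_\xi$, add any new point $r_\xi$ as an isolated point. Suppose that it is carried by $L_\xi$. The singletons $\bigcap_nJ_{\beta|n}$, $\beta\in\{0,1\}^\omega$, are distinct and $|L_\xi|<\mathfrak c$. We may therefore fix $\beta$ such that the corresponding point $r_\xi$ is outside $L_\xi$.

We choose $n_1<n_2<\cdots$ and countable compact open sets $V_j\subset L_\xi$ with

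$$V_j\subset J_{\beta|n_j}\setminus J_{\beta|n_{j+1}},\qquad|\mu_{\beta|n_j}(V_j)|>\varepsilon/2 .$$

Given $n_j$, there is a finite $F\subset L_\xi\cap J_{\beta|n_j}$ with $|\mu_{\beta|n_j}(F)|>\varepsilon/2$. Intersecting a countable compact open neighbourhood of $F$ with clopen subsets of $\Delta$, we obtain compact open subsets of $L_\xi\cap J_{\beta|n_j}$ which decrease to $F$. One of them satisfies the required inequality; call it $V_j$. It is compact in $\Delta$ and omits $r_\xi$, so it misses $J_{\beta|n_{j+1}}$ if $n_{j+1}$ is large enough.

The vectors $a_k=(\mu_{\beta|n_k}(V_j))_j$ of $\ell_1$ have norms between $\varepsilon/2$ and $1$. By Schur's theorem they are not weakly null. As indicator functions span a dense subspace of $\ell_\infty$, there is a set $A$ of integers such that $\sum_{j\in A}a_k(j)$ does not tend to $0$. Put

$$W=\{r_\xi\}\cup\bigcup_{j\in A}V_j .$$

Give $L_{\xi+1}$ the topology generated by the open subsets of $L_\xi$ and the sets $W\cap J$, with $J$ clopen in $\Delta$. It is finer than that of $\Delta$, and $L_\xi$ is an open subspace. The set $W$ is countable and open. It is compact, since each neighbourhood of $r_\xi$ contains all but finitely many of the $V_j$, $j\in A$. Finally, $\mu_{\beta|n_k}(W)=\sum_{j\in A}a_k(j)$.

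Let $L=L_{\mathfrak c}$. In any nonempty subset of $L$ the point of least index is isolated, so $L$ is scattered. Since $\mathfrak c$ has uncountable cofinality, a pattern carried by $L$ is carried by some $L_\xi$, and it was treated at a later stage. □

PROOF OF THEOREM (4.1). Let $E=C_0(L)$. It is an Asplund space, because the one-point compactification of $L$ is scattered [13]. Compact subsets of $L$ are countable, so $E^*=\ell_1(L)$ and $E$ has cardinality $\mathfrak c$. There are $\mathfrak c$ distinct compact open sets, whose indicators are at mutual distance $1$. Thus $\operatorname{dens}E=\mathfrak c$.

Let $(u_s)$ be a null tree, and put

$$M(b)=\bigcap_n\overline{\{u_\tau:\tau\succ b|n\}}^{\,w^*}.$$

By compactness, $q_b(h)=\max\{|\mu(h)|:\mu\in M(b)\}$. Suppose that the nonuniform branches are not meagre. Every nonzero element of $E^*$ has an atom, so there is an $\varepsilon>0$ for which $N(\Delta)$ is nonmeagre, where

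$$N(J)=\{b:|\mu(\{r\})|>\varepsilon\text{ for some }\mu\in M(b)\text{ and some }r\in J\}.$$

Each set $N(\{r\})$ is meagre. Indeed, it is empty if $r\notin L$. If $r\in L$, take a sequence of compact open sets decreasing to $\{r\}$ and apply Proposition (1.5) to their indicators.

For $J$ clopen in $\Delta$, call the pair $(s,J)$ *heavy* if $N(J)\cap[\tau]$ is nonmeagre for every $\tau\succeq s$. Heaviness is preserved when $s$ is extended. By the Banach category theorem, if $N(J)\cap[s]$ is nonmeagre then $(\tau,J)$ is heavy for some $\tau\succeq s$. We need two facts about a heavy pair $(s,J)$.

First, $|u_\tau|(J)>\varepsilon$ for some $\tau\succ s$. Indeed, some $\mu$ in the weak\* closure of these $u_\tau$ satisfies $|\mu|(J)>\varepsilon$. The function $\mu\mapsto|\mu|(J)$ is weak\* lower semicontinuous, because $J\cap L$ is open in $L$.

Second, there are at least two points $r\in J$ such that $N(J')\cap[s]$ is nonmeagre for every clopen neighbourhood $J'$ of $r$ in $\Delta$. Otherwise $J$ would be covered by a singleton and countably many clopen sets $J'$ with $N(J')\cap[s]$ meagre, and $N(J)\cap[s]$ would be meagre. Consequently there are heavy pairs $(s_0,J_0)$ and $(s_1,J_1)$, with $s_0,s_1\succ s$, where $J_0,J_1\subset J$ are disjoint and as small as we please.

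Start from a heavy pair $(s,\Delta)$ and use the two facts alternately. We obtain heavy pairs $(s_\nu,J_\nu)$ such that $s_{\nu0},s_{\nu1}\succ s_\nu$ and $(J_\nu,u_{s_\nu})$ is a pattern, necessarily carried by $L$. For every $\beta$, the sequences $s_{\beta|n}$ lie along one branch, so $u_{s_{\beta|n}}\to0$ weak\*. This contradicts Lemma (4.2), because the indicator of $W$ belongs to $E$. □

**5. The range of validity of Lebourg's theorem.** An implication between two of the properties (a)–(d) is said to *hold in $E$* if it is true for all locally Lipschitzian functions on open subsets of $E$.

THEOREM (5.1) *Let $E$ be a Banach space.*

(i) *The implications* (d) ⇒ (c) ⇒ (b) ⇒ (a) *hold in $E$.*

(ii) *Each of* (a) ⇒ (b), (a) ⇒ (c), (a) ⇒ (d) *holds in $E$ if and only if $E$ is separable.*

(iii) *If one of* (b) ⇒ (c), (b) ⇒ (d), (c) ⇒ (d) *holds in $E$, then $E$ has the uniform branch property. If $E$ is Asplund generated and has this property, all three hold.*

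(iv) *The Asplund generated spaces with the uniform branch property include all separable Banach spaces and an Asplund space of density $\mathfrak c$.*

PROOF. Assertion (i) is Proposition (1.2). In (ii), sufficiency is [12, Theorem (3.8)], and necessity follows from (i) and Theorem (3.1). Assertion (iii) follows from (i) and Theorems (3.2) and (2.1). Finally, a separable Banach space contains a dense continuous linear image of $\ell_2$, so (iv) follows from Proposition (1.5) and Theorem (4.1). □

COROLLARY (5.2) *A nonseparable weakly compactly generated space has an uncountable Josefson–Nissenzweig family. In such a space, and in particular in a nonseparable reflexive space, no two of* (a)–(d) *are equivalent.*

PROOF. By the Amir–Lindenstrauss theorem [1], there is a bounded injective operator from $E$ into some $c_0(\Gamma)$. If only countably many of its coordinate functionals were nonzero, the weakly compact subsets of $E$ would be metrizable and $E$ would be separable. Hence uncountably many of these functionals have norm above some $\eta>0$. Normalize them, and apply Proposition (1.6) and Theorem (5.1). □

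COROLLARY (5.3) *Under the continuum hypothesis,* (b), (c) *and* (d) *are equivalent in some Banach space of density $\aleph_1$. Under Martin's Maximum, no two of* (a)–(d) *are equivalent in any Banach space of density $\aleph_1$.*

PROOF. The first assertion follows from Theorem (5.1). Todorčević [18] proved that, under Martin's Maximum, every Banach space of density $\aleph_1$ has an uncountable Josefson–Nissenzweig family (see [3, §1] for this formulation). The second assertion therefore follows from Proposition (1.6) and Theorem (5.1). □

The sufficiency in Theorem (5.1)(iii) has been proved only for Asplund generated spaces. We do not know whether the uniform branch property yields (c) ⇒ (d) in an arbitrary Banach space.

**6. Everywhere differentiable functions which are nowhere smooth.** On $\ell_1(\omega_1)$, the function $\sum_\alpha x_\alpha^2\sin(1/x_\alpha)$ is an elementary example of this kind. It relies on the summability of the coordinates. For a general space we must arrange that, at each point, essentially one coordinate contributes to the derivative.

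THEOREM (6.1) *On every infinite dimensional Banach space $E$ there is a Lipschitzian, everywhere Gâteaux-differentiable function $f$ such that $\operatorname{diam}\partial f(x)\ge2$ on a dense set. If $E$ has an uncountable Josefson–Nissenzweig family, in particular if $E$ is nonseparable and weakly compactly generated, $f$ can be chosen so that this inequality holds at every point.*

By the Josefson–Nissenzweig theorem [11], [14], $E^*$ contains a normalized weak\* null sequence. So fix a Josefson–Nissenzweig family $(e_\alpha)_{\alpha\in\Gamma}$, uncountable if possible. Each member is proportional to only finitely many others, so we may assume that no two are proportional.

We need two auxiliary functions. The space $c_0(\Gamma)$ has an equivalent Fréchet-differentiable norm [5]. Hence there is a $C^1$ function $\chi:c_0(\Gamma)\to[0,1]$, with a Lipschitz constant $\Lambda\ge1$, such that $\chi(0)=1$ and $\chi(z)=0$ for $\|z\|_\infty\ge\frac12$.

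Next, let $K\subset(0,\frac12)$ be compact, nowhere dense and of positive measure. The density topology is completely regular [10], so there is an approximately continuous $\psi:\mathbb R\to[0,1]$ which vanishes off $K$ and takes the value $1$. A bounded approximately continuous function is everywhere the derivative of its integral. Therefore

$$g(a)=\int_{-\infty}^a\big(\psi(\rho)-\psi(\rho-\tfrac12)\big)\,d\rho$$

is everywhere differentiable, vanishes off $(0,1)$, and satisfies $|g|\le 1$ and $|g'|\le1$. Its derivative takes both values $\pm1$ and vanishes off $C_0=K\cup(K+\frac12)$.

Let $P\subset[0,1]$ be the ternary Cantor set. Let $Q_n=[m_n,m_n+l_n]$, $n\ge1$, be the closed middle thirds of the bounded components of $\mathbb R\setminus P$. Thus $\operatorname{dist}(Q_n,P)=l_n\le m_n$. Put

$$a_n=\frac{2^{-n-2}l_n^2}{\Lambda},\qquad g_n(a)=a_n\,g\Big(\frac{a-m_n}{a_n}\Big),\qquad C_n=m_n+a_nC_0\subset Q_n .$$

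The function $g_n$ vanishes off $Q_n$, and $g_n'$ vanishes off $C_n$. The set $C=P\cup\bigcup_{n\ge1}C_n$ is compact and nowhere dense. Let

$$K_n=Q_n\cup(C\cap[m_n,1]).$$

Choose a $C^\infty$ function $\varphi_n:\mathbb R\to[0,1]$, with $|\varphi_n'|\le4/l_n$, which equals $1$ on $K_n$ and vanishes at distance at least $l_n/2$ from $K_n$.

Let $\chi_{n,\alpha}(x)$ be the value of $\chi$ at the vector whose $\alpha$th coordinate is $0$ and whose $\beta$th coordinate is $\varphi_n(e_\beta(x))$ for $\beta\ne\alpha$. Since $\varphi_n$ vanishes near $0$ and has bounded second derivative, $\chi_{n,\alpha}$ is a $C^1$ function on $E$, and $\|\chi_{n,\alpha}'\|\le4\Lambda/l_n$. Moreover,

$$\chi_{n,\alpha}\text{ vanishes near }x\text{ whenever }e_\beta(x)\in K_n\text{ for some }\beta\ne\alpha.\tag{6}$$

Define

$$f_{n,\alpha}=(g_n\circ e_\alpha)\,\chi_{n,\alpha},\qquad F_n=\sum_\alpha f_{n,\alpha},\qquad f=\sum_nF_n .$$

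The sum defining $F_n$ is locally finite. By (6), at most one of its terms is nonzero at any point, so $|F_n|\le a_n$ and $f$ is well defined. We have

$$F_n'(x)=\sum_\alpha\lambda_{n,\alpha}(x)e_\alpha+R_n(x),$$

where

$$\lambda_{n,\alpha}(x)=g_n'(e_\alpha(x))\chi_{n,\alpha}(x),\qquad R_n(x)=\sum_\alpha g_n(e_\alpha(x))\chi_{n,\alpha}'(x).$$

Again by (6), at most one term of $R_n(x)$ is nonzero, so $\|R_n(x)\|\le2^{-n}$. Hence $R=\sum_nR_n$ is a norm continuous mapping from $E$ into $E^*$.

LEMMA (6.2) *At each $x$, at most one of the numbers $\lambda_{n,\alpha}(x)$ is nonzero. The function $f$ is Lipschitzian and everywhere Gâteaux-differentiable, with*

$$f'(x)=R(x)+\sum_{n,\alpha}\lambda_{n,\alpha}(x)e_\alpha .$$

PROOF. Suppose that $\lambda_{n,\alpha}(x)$ and $\lambda_{k,\beta}(x)$ are nonzero, with $(n,\alpha)\ne(k,\beta)$. Then $e_\alpha(x)\in C_n$ and $e_\beta(x)\in C_k$. The intervals $Q_j$ are disjoint, so $\alpha\ne\beta$. By symmetry assume that $e_\beta(x)\ge e_\alpha(x)$. Then $e_\beta(x)\in K_n$, and (6) gives a contradiction. It follows that the partial sums of $\sum F_n$ have derivatives of norm at most $2$, so $f$ is Lipschitzian.

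Fix $x$, a vector $h$ with $\|h\|\le1$, and $\varepsilon>0$. The set $A=\{\alpha:|e_\alpha(h)|>\varepsilon\}$ is finite. Write

$$\sum_{n>N}F_n=T_N+\sum_{\alpha\in A}T_{N,\alpha},\qquad T_{N,\alpha}=\sum_{n>N}f_{n,\alpha}.$$

The partial sums of $T_N=\sum_{n>N}\sum_{\alpha\notin A}f_{n,\alpha}$ have derivatives in the direction $h$ bounded by $\varepsilon+2^{-N}$. Thus

$$|T_N(x+th)-T_N(x)|\le(\varepsilon+2^{-N})|t| .$$

Let $\alpha\in A$. If $e_\alpha(x)\notin P$, then $T_{N,\alpha}$ vanishes near $x$ for all large $N$. If $e_\alpha(x)\in P$, then $a_n\le l_n^2$ gives

$$|T_{N,\alpha}(y)|\le\operatorname{dist}(e_\alpha(y),P)^2\le\|y-x\|^2 .$$

Hence, for all large $N$,

$$\limsup_{t\to0}\Big|f_t(x)(h)-\sum_{n\le N}F_n'(x)(h)\Big|\le\varepsilon+2^{-N}.$$

Let $N\to\infty$ and then $\varepsilon\to0$. □

LEMMA (6.3) *If $e_\alpha(x)=0$, then $\partial f(x)$ contains both $R(x)+e_\alpha$ and $R(x)-e_\alpha$.*

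PROOF. The set of points $x$ at which the conclusion holds is closed. Since $0$ is an accumulation point of $P$, it suffices to show that this set contains a dense subset of each hyperplane $H=\{e_\alpha=a\}$ with $a\in P$, $a>0$.

Put $C^a=C\cap[a/2,1]$. For $\beta\ne\alpha$ the functional $e_\beta$ is not constant on $H$. The sets $H\cap e_\beta^{-1}(C^a)$ are therefore closed and nowhere dense in $H$, and they form a locally finite family. So the points $y\in H$ which lie in none of them are dense in $H$. Fix such a $y$. As $e_\beta(y)<a/4$ for all but finitely many $\beta$, there is a $\rho>0$ such that $\operatorname{dist}(e_\beta(y),C^a)\ge\rho$ for all $\beta\ne\alpha$.

Let $n$ run through a sequence for which $Q_n$ shrinks to $a$, and fix a sign $\delta=\pm1$. Choose $z_n\in Q_n$ with $g_n'(z_n)=\delta$, and $v\in E$ with $e_\alpha(v)=1$. The points $y_n=y+(z_n-a)v$ tend to $y$. Eventually $K_n\subset Q_n\cup C^a$, and $a\in C^a$. So for large $n$,

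$$\operatorname{dist}(e_\beta(y_n),K_n)\ge\rho/2\ge l_n/2\qquad\text{for all }\beta\ne\alpha .$$

Then $\chi_{n,\alpha}(y_n)=1$, and Lemma (6.2) gives $f'(y_n)=R(y_n)+\delta e_\alpha$. In the limit, $R(y)+\delta e_\alpha\in\partial f(y)$. □

PROOF OF THEOREM (6.1). By Lemmas (6.2) and (6.3), $f$ is Lipschitzian and everywhere Gâteaux-differentiable, and $\operatorname{diam}\partial f\ge2$ on the union of the kernels of the $e_\alpha$. This union is dense, because $\operatorname{dist}(x,\ker e_\alpha)=|e_\alpha(x)|$. If $\Gamma$ is uncountable, it is the whole of $E$. □

Lebourg also asked, after [12, Proposition (2.10)], whether generic smoothness implies generic Fréchet-differentiability, at least when the dual is separable. In Hilbert space a negative answer follows from an example of Preiss [16]. Theorem (6.1) gives the same answer in every infinite dimensional separable space.

COROLLARY (6.4) *On every infinite dimensional separable Banach space there is a generically smooth Lipschitzian function which is not generically Fréchet-differentiable.*

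PROOF. The function of Theorem (6.1) satisfies (c), and hence (d). If it were generically Fréchet-differentiable, [12, Corollary (2.8)] would give a point at which $\partial f$ is single-valued and norm continuous. Near that point we would have $\operatorname{diam}\partial f<2$, a contradiction. □
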